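# Covariance Estimation from Longitudinal Data with One Visit per Subject under Reversible Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether dependence between subjects can replace repeated measurement. If the curves are functions of a stationary reversible Markov chain with injective transition operator, one noisy visit per subject, at an independent random time, determines the law of the data with any number of visits. For estimation, we consider strongly mixing curves whose lagged covariances are $s$-smooth mixtures of AR(1) covariances, with coefficients in a known interval $[a,b]\subset(0,1)$. We find the minimax rate for the covariance at a fixed off-diagonal point when $m$ of the $n$ subjects have a fixed number $N\ge2$ of visits and the others have one. Repeated visits do not improve this rate if a harmonic measure of $[a,b]$ is below $1/(s+1)$. For $s=2$, this holds whenever $a\ge1/3$. When the harmonic measure exceeds $1/(s+1)$, single and repeated visits together can give a polynomially better rate than either kind alone.

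**Keywords:** longitudinal data, strong mixing, weighted averages, covariance estimation, identifiability, minimax rate

## 1. Introduction

We study kernel weighted averages of longitudinal data when each subject may be seen only once. The usual averages run over the $N(N-1)$ pairs of visits of a subject, so they do not exist for $N=1$. With independent subjects nothing can replace them, since the covariance function is then not identifiable. Are repeated visits still necessary when the subjects are dependent?

Yao (2007) obtained the asymptotic distribution of these averages for independent subjects, and Soro, Hili & Diagana (2018) considered $\alpha$-mixing subjects. Rates and inference across sampling regimes were developed by Li & Hsing (2010), Zhang & Wang (2016) and Cai, Li & Hu (2026). The closest work is that of Rubín & Panaretos (2020), who also estimate lagged covariances from pairs of different subjects. In all these papers, the information on the lag-zero covariance comes from repeated visits. In finite dimensions, dependence is known to help. Positive lags remove noise (Bathia, Yao & Ziegelmann, 2010) and can be used to fit partially observed autoregressions (Dalle & De Castro, 2022). Finite ergodic hidden Markov models with distinct emission laws and a full-rank transition matrix are identifiable (Alexandrovich, Holzmann & Leister, 2016).

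In this paper, we first show that one visit identifies the whole repeated-visit experiment for reversible chains with injective transition operator (Theorem 1). We then assume mixing, moment and smoothness conditions, together with an AR(1) mixture representation on a known interval $[a,b]$. Let $\omega$ be the harmonic measure of $[a,b]$ in the unit disc, seen from $0$. With one visit per subject, the pointwise minimax rate is

$$n^{-s/(2s+2)}\ \text{ if }\ \omega<\tfrac1{s+1},\qquad n^{-(1-\omega)/2}\ \text{ if }\ \omega>\tfrac1{s+1}.$$

The first is also the rate with any fixed number $N\ge2$ of visits. Theorem 4 gives the exact order at the threshold as well, and for every number $m$ of subjects with repeated visits. We have not found earlier rates for the one-visit design.

Our estimator extrapolates lagged covariances to lag zero. The role of harmonic measure in extrapolation is classical (see Trefethen, 2020), as is the duality used for the lower bound (Donoho, 1994; Polyanskiy, Suresh & Wu, 2017). We claim no novelty for these tools, which make up Lemma 2. Applied at a single bandwidth, they give bounds that always lose a power of $n$. We therefore extrapolate each scale of the kernel to a different degree, in the spirit of multilevel methods (Giles, 2008).

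Section 2 gives the model, the averages and the assumptions. Section 3 contains the results and their proofs.

## 2. Model and Some Assumptions

The curves $X_i$ are defined on $[0,1]$. We observe the times $T_{ir}$ and

$$U_{ir}=X_i(T_{ir})+\epsilon_{ir},\qquad 1\le i\le n,\quad 1\le r\le N_i. \tag{1}$$

Here $N_i=N$ on a deterministic set $\mathcal R$ of $m$ subjects, and $N_i=1$ elsewhere. The number $N\ge2$ is fixed, and $0\le m\le n$. Write $(T_i,U_i)=(T_{i1},U_{i1})$. Let $f$ be the density of the times, and put

$$\mu(u)=\mathbb EX_0(u),\qquad C_k(u,v)=\operatorname{Cov}(X_0(u),X_k(v)).$$

The target is $C_0(t)$, where $t=(t_1,t_2)\in(0,1)^2$ and $t_1\ne t_2$. Fix $\eta>0$ such that the intervals $V_l=[t_l-\eta,t_l+\eta]$, $l=1,2$, are disjoint subsets of $[0,1]$.

Let $s>0$ and $d=\lceil s\rceil-1$. The Hölder norm $\|F\|_{(s)}$ is the sum of the supremum norms of the derivatives of order at most $d$ and the $(s-d)$-Hölder seminorms of those of order $d$. Let $K^0$ be a bounded kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,d$. Put $K=K^0\otimes K^0$ and $K_h(u)=h^{-2}K((t-u)/h)$ for $u\in\mathbb R^2$. For $F$ defined on $V_1\times V_2$, Taylor's formula gives

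$$\Big|\int K_hF-F(t)\Big|\lesssim h^s\|F\|_{(s)},\qquad h\le\eta. \tag{2}$$

For $m\ge1$, the usual within-subject average is

$$\hat\Theta^{w}(h)=\frac1{mN(N-1)}\sum_{i\in\mathcal R}\sum_{r\ne r'}U_{ir}U_{ir'}K_h(T_{ir},T_{ir'}). \tag{3}$$

Its mean is $\int K_h\theta$, where $\theta=(f\otimes f)(\mu\otimes\mu+C_0)$.

We now define averages that use first visits only. Let $L=\lfloor\sqrt n\rfloor$. For a real polynomial $g$ of degree less than $L$ with $g(0)=1$, write $1-(1-x)g(x)=\sum_{k=1}^Lq_kx^k$. For a bounded function $D$, put

$$\hat\Theta(D,g)=\frac1{n-L}\sum_{i=1}^{n-L}\sum_{k=1}^Lq_k\,U_iU_{i+k}\,D(T_i,T_{i+k}). \tag{4}$$

We write $\|g\|$ for the Euclidean norm of the coefficients of $g$, and $\|g\|_{[a,b]}$ for its supremum norm on $[a,b]$. The assumptions are as follows.

**(H1)** The sequence $(X_i)_{i\in\mathbb Z}$ of jointly measurable processes is strictly stationary. The $T_{ir}$ are i.i.d., with $f\le M$ and $f(t_1),f(t_2)\ge1/M$. The $\epsilon_{ir}$ are i.i.d. and centred. The three families are independent.

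**(H2)** For some $p>4$, we have $\sup_u\mathbb E|X_0(u)|^p\le M$ and $\mathbb E|\epsilon_{11}|^p\le M$. The strong mixing coefficients of $(X_i)$ satisfy $\sum_{k\ge1}k\,\alpha(k)^{1-4/p}\le M$.

**(H3)** There are finite signed measures $\Gamma(\cdot\,;u,v)$ on $[-1,1]$ such that $\Gamma(B;\cdot,\cdot)$ is a covariance function for every Borel set $B$, and

$$C_k(u,v)=\int x^k\,\Gamma(dx;u,v),\qquad k\ge0.$$

**(H4)** These measures are carried by $[a,b]$, where $0<a<b<1$.

**(H5)** We have $\|f\|_{(s)},\|\mu\|_{(s)}\le M$ on $V_1$ and on $V_2$. For every $B$, $\|\Gamma(B;\cdot,\cdot)\|_{(s)}\le M$ on $V_1\times V_2$.

Let $\mathcal P$ be the class of models satisfying (H1)–(H5). Constants in $\lesssim$ and $\asymp$ depend only on $p,M,s,a,b,\eta,N$ and $K$.

**Comments on the assumptions.** By the spectral theorem, (H3) holds when $X_i$ is a square-integrable function of a stationary reversible Markov chain (see Berg & Song, 2023). It also holds for expansions $X_i=\mu+\sum_l\xi_{il}e_l$ with independent AR(1) score sequences, Gaussian or not. In that case (H4) says that their coefficients lie in $[a,b]$. The number of components is unrestricted, and $f$, $\mu$, $\Gamma$ and the error law are unknown.

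Finally, let

$$\hat f_l=\frac1{nh}\sum_{i=1}^nK^0\Big(\frac{t_l-T_i}h\Big),\qquad \hat\zeta_l=\frac1{nh}\sum_{i=1}^nU_iK^0\Big(\frac{t_l-T_i}h\Big).$$

These estimate $f(t_l)$ and $f(t_l)\mu(t_l)$. To an estimator $\hat\Theta_n$ of $\theta(t)$ we associate

$$\hat C_n=\frac{\hat\Theta_n-\hat\zeta_1\hat\zeta_2}{\hat f_1\hat f_2}. \tag{5}$$

In (5), each of the five estimates is first projected onto a fixed compact interval whose interior contains all values of its target allowed by (H1)–(H2). For $\hat f_l$ we take $[1/(2M),2M]$. Thus $\hat C_n$ is a Lipschitz function of the five estimates.

## 3. Main Results: Consistency, Asymptotic Normality and Optimality of Kernel Averages

We treat identifiability and consistency first, then asymptotic normality. The minimax theorem comes last.

### 3.1 Identifiability and Consistency of Kernel Averages

**Theorem 1** *Consider models satisfying (H1) in which $X_i(u)=\chi(Z_i,u)$, where $\chi$ is measurable and $(Z_i)$ is a stationary reversible Markov chain with marginal law $\pi$. Suppose that its transition operator $P$ is injective on $L^2(\pi)$. If two such models give the same law to $(T_i,U_i)_{i\ge1}$, then they give the same law to $(T_{ir},U_{ir})_{i\ge1,\,r\le N}$ for every $N$.*

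**Proof.** Take distinct pairs $(i_1,r_1),\dots,(i_k,r_k)$ with $i_1\le\dots\le i_k$, and bounded measurable functions $\varphi_1,\dots,\varphi_k$. Let $M_j$ be multiplication by $z\mapsto\mathbb E\varphi_j(T,\chi(z,T)+\epsilon)$. Conditioning on the chain gives

$$\mathbb E\prod_{j=1}^k\varphi_j(T_{i_jr_j},U_{i_jr_j})=\big\langle1,\,M_1P^{i_2-i_1}M_2\cdots P^{i_k-i_{k-1}}M_k1\big\rangle_\pi. \tag{6}$$

If all the exponents are positive, the value of (6) is determined by the one-visit law.

In general, replace every factor $P^0$ by $Q_l=\mathrm{Id}-(\mathrm{Id}-P^2)^l$, a polynomial in $P$ with no constant term. The result is a linear combination, with universal coefficients, of expressions (6) with positive exponents. So it is the same in both models.

Since $P$ is an injective self-adjoint contraction, the spectral theorem shows that the $Q_l$ are contractions converging strongly to $\mathrm{Id}$. Letting $l\to\infty$ recovers (6). □

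In particular, one visit determines the mean of every integrable within-subject average. Injectivity is automatic for equally spaced samples from a reversible Markov process with a strongly continuous semigroup, since then $P=e^{-A}$ with $A\ge0$ self-adjoint.

Neither hypothesis on $P$ can be dropped. Let the $\xi_i$ be i.i.d. $\mathcal N(0,1)$, and let $\varphi_1,\varphi_2$ be nonzero continuous functions with disjoint supports. The two sequences $\xi_i(\varphi_1\pm\varphi_2)$ have the same one-visit law and different covariances. They are functions of the reversible chain $Z_i=\xi_i$. They are also functions of the chain $Z_i=(\xi_{i+k})_{k\in\mathbb Z}$, whose operator is unitary.

The next lemma gives the moments of our averages. Its variance bound does not depend on the number of lags.

**Lemma 1** *Assume (H1)–(H2), and let $h\le\eta$ and $n\ge4$.*

*(i) $\operatorname{Var}\hat\Theta^w(h)\lesssim(mh^2)^{-1}$ and $\operatorname{Var}\hat f_l+\operatorname{Var}\hat\zeta_l\lesssim(nh)^{-1}$.*

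*(ii) Put $h_j=2^jh$. Let finitely many functions $D_j$ satisfy $|D_j|\lesssim h_j^{-2}$ and vanish outside sets of area $\lesssim h_j^2$. Then, for real $c_j$ and polynomials $g_j$ as in (4),*

$$\Big\|\sum_jc_jD_j\Big\|_2^2\lesssim\sum_j\frac{c_j^2}{h_j^2}, \tag{7}$$

$$\operatorname{Var}\sum_j\hat\Theta(D_j,g_j)\lesssim\sum_j\frac{\|g_j\|^2}{nh_j^2}. \tag{8}$$

*(iii) Assume also (H3), and put $\lambda_D(B)=\int D(u)f(u_1)f(u_2)\Gamma(B;u_1,u_2)\,du$. Then*

$$\mathbb E\hat\Theta(D,g)=\int D\theta-\int(1-x)g(x)\,\lambda_D(dx). \tag{9}$$

**Proof.** We use Davydov's inequality (Hall & Heyde, 1980, Corollary A.2). If $\xi$ and $\xi'$ are measurable with respect to $\sigma$-fields with mixing coefficient $\alpha$, and $1/p_1+1/p_2<1$, then

$$|\operatorname{Cov}(\xi,\xi')|\le8\,\alpha^{1-1/p_1-1/p_2}\|\xi\|_{p_1}\|\xi'\|_{p_2}.$$

Put $\beta(0)=1$ and $\beta(k)=\alpha(k)^{1-4/p}$. Let $\mathcal X$ be the $\sigma$-field generated by the curves.

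• **Proof of (i).** Given $\mathcal X$, the contributions of different subjects are independent. Their second moments are $\lesssim h^{-2}$ in (3), and $\lesssim h^{-1}$ in $\hat f_l$ and $\hat\zeta_l$. The conditional mean of the $i$-th contribution is a function of $X_i$ that is bounded in $L^{p/2}$. These conditional means therefore have covariances $\lesssim\beta(|i-i'|)$, which are summable. The law of total variance gives (i).

• **Proof of (ii).** We have $|\langle h_jD_j,h_lD_l\rangle|\lesssim2^{-|j-l|}$. These bounds have bounded row sums, which gives (7).

Let $q_{jk}$ be the weights associated with $g_j$, and put $w_k=\sum_jq_{jk}D_j$. If $g_j=\sum_kg_{jk}x^k$, then $q_{jk}=g_{j,k-1}-g_{jk}$. Hence $\sum_kq_{jk}^2\le4\|g_j\|^2$, and any sum of consecutive $q_{jk}$ is at most $2\|g_j\|$ in absolute value. By (7),

$$W:=\sum_k\|w_k\|_2^2+\max_{k_1\le k_2}\Big\|\sum_{k=k_1}^{k_2}w_k\Big\|_2^2\lesssim\sum_j\frac{\|g_j\|^2}{h_j^2}.$$

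Put $A_{ii'}=w_{i'-i}(T_i,T_{i'})$ if $1\le i\le n-L$ and $1\le i'-i\le L$, and $A_{ii'}=0$ otherwise. It suffices to show that $S=\sum A_{ii'}U_iU_{i'}$ has variance $\lesssim nW$. With

$$\mu_i=\mu(T_i),\qquad Y_i=U_i-\mu_i,\qquad B_i=\sum_{i'}(A_{ii'}+A_{i'i})\mu_{i'},$$

we have

$$S=\sum A_{ii'}\mu_i\mu_{i'}+\sum B_iY_i+\sum A_{ii'}Y_iY_{i'}=:S_0+S_1+S_2.$$

*Concerning $S_0$.* Given $T_i$, the terms of $B_i$ are independent, so $\mathbb E\operatorname{Var}(B_i\mid T_i)\lesssim\sum_k\|w_k\|_2^2$. In each of the two parts of $B_i$, the lags form an interval. Hence $\mathbb E[\mathbb E(B_i\mid T_i)^2]$ is bounded by a multiple of the second term of $W$, and $\mathbb EB_i^2\lesssim W$. Since $S_0-\mu_iB_i$ does not depend on $T_i$, the Efron–Stein inequality gives

$$\operatorname{Var}S_0\le\sum_i\mathbb E(\mu_iB_i)^2\lesssim nW.$$

*Concerning $S_1$.* Given $T=(T_1,\dots,T_n)$, the $Y_i$ are centred and bounded in $L^p$, and their mixing coefficients are at most $\alpha(k)$. Their conditional covariances are therefore $\lesssim\beta(|i-i'|)$. It follows that $\mathbb ES_1^2\lesssim\sum_i\mathbb EB_i^2\lesssim nW$.

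*Concerning $S_2$.* A conditional fourth cumulant of the $Y_i$ is $\lesssim\beta(G)$ in absolute value, where $G$ is the largest gap between its ordered indices. To see this, apply Davydov's inequality across that gap, both to the fourth moment and to the covariances that span it.

When two indices are fixed, at most $(6G+1)^2$ choices of the other two give a largest gap of at most $G$. As $\beta$ is nonincreasing, the absolute cumulants sum over those two indices to $\lesssim\sum_G(G+1)\beta(G)\lesssim1$.

The conditional covariance of two products $Y_iY_{i'}$ is a fourth cumulant plus two products of covariances. So the conditional covariance matrix of these products has bounded absolute row sums, and

$$\mathbb E\operatorname{Var}(S_2\mid T)\lesssim\mathbb E\sum A_{ii'}^2\lesssim nW.$$

Finally, $\mathbb E(S_2\mid T)=\sum_k\sum_i(w_kC_k)(T_i,T_{i+k})$. For fixed $k$, each term is independent of all but at most two others. The inner sum thus has standard deviation $\lesssim\sqrt n\,\beta(k)\|w_k\|_2$. Summing over $k$ and using the Cauchy–Schwarz inequality gives $\operatorname{Var}\mathbb E(S_2\mid T)\lesssim nW$. This proves (8).

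• **Proof of (iii).** The expectation equals $\int D\,(f\otimes f)\sum_kq_k(\mu\otimes\mu+C_k)$. Here $\sum_kq_k=1$ and $\sum_kq_kC_k=C_0-\int(1-x)g(x)\Gamma(dx;\cdot,\cdot)$. Positive semidefiniteness gives

$$|\Gamma|(B;u,v)\le\tfrac12\{\Gamma(B;u,u)+\Gamma(B;v,v)\}, \tag{10}$$

so Fubini's theorem applies and yields (9). □

Consistency needs neither (H4) nor (H5).

**Theorem 2** *Assume (H1)–(H3). For $l=1,2$, suppose that $\Gamma(\{0\};t_l,t_l)=0$, that $f$ is continuous at $t_l$, and that $X_0$ is mean-square continuous at $t_l$. Take $h=n^{-1/8}$, $g(x)=(1-x^2)^{\lfloor(\log_2n)/8\rfloor}$ and $\hat\Theta_n=\hat\Theta(K_h,g)$. Then $\hat C_n\to C_0(t)$ in mean square.*

**Proof.** Since $\|g\|\le n^{1/8}$, (8) gives $\operatorname{Var}\hat\Theta_n\lesssim n^{-1/2}$. By continuity, $\int K_h\theta\to\theta(t)$.

Put $G(u,v)=\int g(x)\Gamma(dx;u,v)$. As $0\le g\le1$ on $[-1,1]$, both $G$ and $C_0-G$ are covariance functions. Hence

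$$G(u,u)^{1/2}\le G(t_l,t_l)^{1/2}+\|X_0(u)-X_0(t_l)\|_2.$$

By dominated convergence, $G(t_l,t_l)\to\Gamma(\{0\};t_l,t_l)=0$. So $G(u,u)\to0$ uniformly for $|u-t_l|\le h$. By (10), the last term of (9) tends to zero. The other four estimates in (5) converge by continuity and Lemma 1(i). □

### 3.2 Asymptotic Normality of Kernel Averages

Let $\Omega=\{|z|<1\}\setminus[a,b]$. Let $\omega\in(0,1)$ be the value at $0$ of the harmonic function on $\Omega$ that equals $1$ on $[a,b]$ and $0$ on the unit circle. An explicit expression is given in (19). Put

$$\tau=(s+1)\,\omega.$$

**Lemma 2** *(i) For each $R\ge1$ there is a real polynomial $g$, of degree $\lesssim\log(eR)$, with*

$$g(0)=1,\qquad\|g\|_{[a,b]}\lesssim R^{\omega-1},\qquad\|g\|\lesssim R^\omega.$$

*(ii) For each $R\ge1$ there is a finitely supported signed measure $\nu$ on $[a,b]$, of total variation at most $1$, whose moments $\nu_{(k)}=\int x^kd\nu$ satisfy*

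$$\nu_{(0)}=\tfrac12\,4^{-1/\omega}R^{\omega-1},\qquad\sum_{k\ge1}\nu_{(k)}^2\le R^{-2}.$$

**Proof.**

• **Proof of (i).** Let $\Phi$ map the doubly connected domain $\Omega$ conformally onto an annulus $\{1<|w|<\rho\}$, with $|\Phi|\to1$ at $[a,b]$. This map is unique up to rotation, so we may arrange that $\Phi(\bar z)=\overline{\Phi(z)}$. Since $\log|\Phi|$ is harmonic, $|\Phi(0)|=\rho^{1-\omega}$.

Put $l=\lceil\log R/\log\rho\rceil$ and $G=\Phi^l+\Phi^{-l}$. The imaginary part of $G$ tends to zero at every point of $(-1,1)$. By Schwarz reflection, $G$ extends holomorphically to the disc, with real Taylor coefficients. We have $|G|\le2$ on $[a,b]$ and $|G|\le2\rho^l$ on the disc. Since $\Phi(0)$ is real, $|G(0)|\ge\rho^{l(1-\omega)}$.

Thus $G/G(0)$ is bounded by $2R^{\omega-1}$ on $[a,b]$. By Parseval's identity, its coefficient norm is $\lesssim R^\omega$. Truncating its series at degree $\lceil\log R/\log(1/b)\rceil$ changes it on $[a,b]$ by $\lesssim R^{\omega-1}$, by the Cauchy–Schwarz inequality. This gives $g$.

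• **Proof of (ii).** The harmonic measure of $\Omega$ at $0$, restricted to the circle, has mass $1-\omega$ and is dominated by normalized arc length. For a polynomial $g$, subharmonicity of $\log|g|$ and Jensen's inequality therefore give

$$|g(0)|\le\|g\|_{[a,b]}^\omega\Big(\frac{\|g\|^2}{1-\omega}\Big)^{(1-\omega)/2}\le2\|g\|_{[a,b]}^\omega\|g\|^{1-\omega}. \tag{11}$$

Define a seminorm on $C[a,b]$ by

$$\mathsf p(F)=\inf_q\big\{\|F-q\|_{[a,b]}+\|q\|/R\big\},$$

where $q$ ranges over real polynomials with $q(0)=0$. For such a $q$, put $A=\|1-q\|_{[a,b]}+\|q\|/R$ and apply (11) to $1-q$. If $\|q\|\le1$, we get $1\le4A^\omega$. Otherwise we get $1\le4A^\omega(RA)^{1-\omega}$. Hence $\mathsf p(1)\ge4^{-1/\omega}R^{\omega-1}$.

By the Hahn–Banach theorem, some linear functional dominated by $\mathsf p$ takes the value $\mathsf p(1)$ at the constant $1$. Since $\mathsf p(F)\le\|F\|_{[a,b]}$, it is a signed measure $\nu$ of total variation at most $1$. Since $\mathsf p(q)\le\|q\|/R$, we have $\sum_{k\ge1}\nu_{(k)}^2\le R^{-2}$.

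Push $\nu$ forward to a finite grid of mesh $\delta$ in $[a,b]$. This preserves $\nu_{(0)}$, does not increase the total variation, and changes $\nu_{(k)}$ by at most $\delta kb^{k-1}$. For small $\delta$, the new moments of positive order have $\ell^2$ norm at most $2/R$. Multiplying by a suitable factor in $(0,1/2]$ gives (ii). □

We now build the multiscale average. Take $h\gtrsim n^{-1/2}$, an integer $J\ge0$ with $2^Jh\le\eta$, and a number $J_*$ with $1\le J_*\le J+1$. Put

$$h_j=2^jh,\qquad D_j=K_{h_j}-K_{h_{j+1}}\ \ (0\le j<J),\qquad D_J=K_{h_J},$$

so that $\sum_jD_j=K_h$. Let $g_j$ be the polynomial of Lemma 2(i) for $R=R_j$, where

$$R_j=2^{j(s+1)}J_*^{1/2},\qquad\text{and put}\qquad\Xi_j=\hat\Theta(D_j,g_j). \tag{12}$$

The degrees are $O(\log n)$, hence less than $L$ for large $n$.

Assume (H1)–(H5). For $j<J$, (2) gives $|\lambda_{D_j}(B)|\lesssim h_j^s$ for every $B$, so the total variation of $\lambda_{D_j}$ is $\lesssim h_j^s$. The same holds for $j=J$ if $h_J>\eta/2$, because then $h_J^s\asymp1$. For these $j$, (9) gives

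$$\Big|\mathbb E\,\Xi_j-\int D_j\theta\Big|\lesssim h_j^sR_j^{\omega-1}=h^sJ_*^{(\omega-1)/2}\,2^{j(\tau-1)}. \tag{13}$$

By (8), for every $\mathcal J\subset\{0,\dots,J\}$,

$$\operatorname{Var}\sum_{j\in\mathcal J}\Xi_j\lesssim\frac{J_*^\omega}{nh^2}\sum_{j\in\mathcal J}4^{j(\tau-1)}. \tag{14}$$

For $\tau<1$, both bounds decrease geometrically in $j$. The next theorem shows that the usual two-visit normalization then holds with one visit. Take $J_*=1$, so that the weights $q_{jk}$ of $g_j$ do not depend on $n$. Put $\sigma^2=\mathbb E\epsilon_{11}^2$ and

$$W_k(v)=\sum_{j\ge0}q_{jk}\big\{4^{-j}K(2^{-j}v)-4^{-j-1}K(2^{-j-1}v)\big\},$$

$$\vartheta=f(t_1)f(t_2)\sum_{k\ge1}\|W_k\|_2^2\;\mathbb E\big[(X_0(t_1)^2+\sigma^2)(X_k(t_2)^2+\sigma^2)\big].$$

**Theorem 3** *Assume (H1)–(H5) and $\tau<1$, and let $X_0$ be mean-square continuous at $t_1$ and $t_2$. Let $h\to0$ and $nh^2\to\infty$. Take $J=\lfloor\log_2(\eta/h)\rfloor$, $J_*=1$ and $\hat\Theta_n=\sum_{j=0}^J\Xi_j$. Then $\vartheta<\infty$, $\mathbb E\hat\Theta_n-\theta(t)=O(h^s)$, and*

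$$\sqrt{nh^2}\,(\hat\Theta_n-\mathbb E\hat\Theta_n)\xrightarrow{\mathcal D}\mathcal N(0,\vartheta).$$

*If also $nh^{2s+2}\to0$, then*

$$\sqrt{nh^2}\,(\hat C_n-C_0(t))\xrightarrow{\mathcal D}\mathcal N\Big(0,\frac{\vartheta}{f(t_1)^2f(t_2)^2}\Big).$$

**Proof.** The bias bound follows from (2) and (13).

• **Reduction to finitely many scales.** Fix $J_0$. Define $W_k^0$ and $\vartheta^0$ by keeping only the terms $j<J_0$. By (7) and (14),

$$\sum_k\|W_k-W_k^0\|_2^2+nh^2\operatorname{Var}\sum_{j=J_0}^J\Xi_j\lesssim4^{J_0(\tau-1)}.$$

Hence $\vartheta<\infty$, and $\vartheta^0\to\vartheta$ as $J_0\to\infty$. It is therefore enough to prove the limit, with variance $\vartheta^0$, for

$$\sum_{j<J_0}\Xi_j=\frac1{n-L}\sum_{i=1}^{n-L}\xi_i,\qquad\xi_i=\sum_{k=1}^{L_0}\xi_{ik},\qquad\xi_{ik}=\frac{U_iU_{i+k}}{h^2}\,W_k^0\Big(\frac{t-(T_i,T_{i+k})}h\Big).$$

Here $L_0$ is fixed, and each $W_k^0$ is bounded with compact support.

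• **Conditional mean.** The variable $\mathbb E(\xi_i\mid\mathcal X)$ is a function of $X_i,\dots,X_{i+L_0}$ that is bounded in $L^{p/2}$. By Davydov's inequality, the average of these variables has variance $O(1/n)$. This is negligible compared with $1/(nh^2)$.

• **Conditional variance.** Consider $n^{-1}h^2\operatorname{Var}(\sum_i\xi_i\mid\mathcal X)$. Terms with disjoint pairs $\{i,i+k\}$ are conditionally independent, which leaves $O(n)$ covariances. If two distinct pairs share an index, then $\mathbb E|\xi_{ik}\xi_{i'k'}|=O(h^{-1})$. Products of conditional means are $O(1)$ in $L^1$. Together these contribute $O(h)$ in $L^1$.

By (H2), mean-square continuity implies continuity in $L^4$. Therefore, uniformly in $i$,

$$h^2\,\mathbb E(\xi_{ik}^2\mid\mathcal X)-\|W_k^0\|_2^2f(t_1)f(t_2)(X_i(t_1)^2+\sigma^2)(X_{i+k}(t_2)^2+\sigma^2)\to0\quad\text{in }L^1.$$

By the ergodic theorem, the conditional variance tends to $\vartheta^0$ in probability. If $\vartheta^0=0$, the limit follows from Chebyshev's inequality.

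• **Normal approximation.** Given $\mathcal X$, the $\xi_i$ are $L_0$-dependent. With $p'=\min(3,p/2)>2$,

$$\sum_i\mathbb E|n^{-1/2}h\,\xi_i|^{p'}=O\big((nh^2)^{1-p'/2}\big)\to0.$$

For a unit-variance sum of centred $L_0$-dependent variables, the Kolmogorov distance to $\mathcal N(0,1)$ is at most a constant, depending on $L_0$, times the sum of their absolute moments of order $p'$ (Chen & Shao, 2004, Theorem 2.6). Applying this conditionally on $\mathcal X$ gives the limit when $\vartheta^0>0$.

Finally, $\hat f_l$ and $\hat\zeta_l$ have errors $O_{\mathbb P}(h^s+(nh)^{-1/2})$. The assertion on $\hat C_n$ follows from Slutsky's lemma. □

### 3.3 Minimax Optimality of Kernel Averages

The following theorem is the main result. Put $\Lambda=\min(n/m,\,n^\omega)$, with $n/0=\infty$, and

$$e_{n,m}=n^{-s/(2s+2)}\times\begin{cases}1,&\tau<1,\\ (\log(e\Lambda))^{(1+\omega)/2},&\tau=1,\\ \Lambda^{(\tau-1)/(2\tau)},&\tau>1.\end{cases}$$

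**Theorem 4** *There is $M_0=M_0(p,b)$ such that, for $M\ge M_0$ and all large $n$,*

$$\inf_{\hat C}\ \sup_{\mathcal P}\ \big(\mathbb E|\hat C-C_0(t)|^2\big)^{1/2}\asymp e_{n,m},$$

*uniformly in $0\le m\le n$ and in the set $\mathcal R$. The infimum is over all estimators based on (1). The lower bound already holds for centred Gaussian curves, uniform times and standard normal errors.*

**Proof.** In (12), take

$$h=\eta\,n^{-1/(2s+2)},\qquad J=\big\lfloor\log_2\Lambda^{1/(2\tau)}\big\rfloor,\qquad J_*=\begin{cases}J+1,&\tau=1,\\1,&\tau\ne1.\end{cases}$$

Since $\omega/(2\tau)=1/(2s+2)$, we have $h_J\le\eta$, and $h_J>\eta/2$ when $\Lambda=n^\omega$. Also $(nh^2)^{-1}\asymp h^{2s}$. In each of the three cases, summing over $j$ gives

$$h^sJ_*^{(\omega-1)/2}\sum_{j=0}^J2^{j(\tau-1)}\asymp e_{n,m},\qquad h^{2s}J_*^\omega\sum_{j=0}^J4^{j(\tau-1)}\asymp e_{n,m}^2. \tag{15}$$

• **Upper bound.** Define

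$$\hat\Theta_n=\sum_{j<J}\Xi_j+\begin{cases}\Xi_J,&m\le n^{1-\omega},\\ \hat\Theta^w(h_J),&m>n^{1-\omega}.\end{cases}$$

Repeated visits are thus used only for the coarsest scale. The average $\hat\Theta^w(h_J)$ is unbiased for $\int D_J\theta$. When it is used, $\Lambda=n/m$, and Lemma 1(i) gives

$$\operatorname{Var}\hat\Theta^w(h_J)\lesssim\frac1{mh_J^2}\asymp\frac{\Lambda^{1-1/\tau}}{nh^2}\lesssim e_{n,m}^2.$$

By (2) and (13)–(15), $\mathbb E|\hat\Theta_n-\theta(t)|^2\lesssim e_{n,m}^2$ in both cases. The other four estimates in (5) have mean squared error $\lesssim h^{2s}+(nh)^{-1}\lesssim e_{n,m}^2$. The Lipschitz property of (5) gives the upper bound.

• **Two models for the lower bound.** Put

$$\mathcal J=\{0\}\ \text{ if }\tau<1,\qquad\mathcal J=\{0,\dots,J\}\ \text{ if }\tau=1,\qquad\mathcal J=\{J\}\ \text{ if }\tau>1.$$

Then $|\mathcal J|=J_*$, and (15) remains true with the sums restricted to $\mathcal J$. Let $\nu_j$ be the measure of Lemma 2(ii) for $R=R_j$.

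Fix a smooth function $\varphi$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Put $\varphi_{lj}(u)=\varphi((u-t_l)/h_j)$. For each $j\in\mathcal J$ and each atom $x$ of $\nu_j$, let $(\xi_i^{j,x})_i$ be a stationary centred Gaussian AR(1) sequence with unit variance and coefficient $x$. Take these sequences independent. For a small constant $\gamma>0$, define

$$X_i^\pm=\gamma\sum_{j\in\mathcal J}h_j^{s/2}\sum_x|\nu_j\{x\}|^{1/2}\,\xi_i^{j,x}\,\big(\varphi_{1j}\pm\operatorname{sgn}(\nu_j\{x\})\,\varphi_{2j}\big).$$

Take $f=1$ and standard normal errors. Then (H3) and (H4) hold, with

$$\Gamma^\pm(B)=\gamma^2\sum_{j\in\mathcal J}h_j^s\Big\{|\nu_j|(B)\big(\varphi_{1j}\otimes\varphi_{1j}+\varphi_{2j}\otimes\varphi_{2j}\big)\pm\nu_j(B)\big(\varphi_{1j}\otimes\varphi_{2j}+\varphi_{2j}\otimes\varphi_{1j}\big)\Big\}. \tag{16}$$

• **Both models belong to $\mathcal P$.** Apart from the factor $\gamma^2$, (16) is a sum of four functions of the form

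$$F(u)=\sum_jc_jh_j^s\,(\varphi\otimes\varphi)\Big(\frac{u-u^0}{h_j}\Big),\qquad|c_j|\le1.$$

The derivatives of $F$ of order at most $d$ are $\lesssim\sum_jh_j^{s-d}\lesssim1$. Only the indices with $h_j/2\le|u-u^0|_\infty\le h_j$ contribute to a derivative of order $d+1$, so such a derivative is $\lesssim|u-u^0|^{s-d-1}$. Its integral along a segment of length $y$ is $\lesssim y^{s-d}$, because $0<s-d\le1$. Hence $\|\Gamma^\pm(B)\|_{(s)}\lesssim\gamma^2$ on all of $[0,1]^2$. For small $\gamma$, this gives (H5) and the moment bound on $X_0^\pm$.

The maximal correlation between jointly Gaussian families equals their maximal linear correlation (Kolmogorov & Rozanov, 1960). Hence $\alpha(k)\le b^k$. The remaining conditions hold with

$$M_0=\max\Big\{1,\ \mathbb E|\mathcal N(0,1)|^p,\ \sum_{k\ge1}k\,b^{k(1-4/p)}\Big\}.$$

• **Separation.** Put $\Delta_k=C_k^+-C_k^-$. By (15), (16) and Lemma 2(ii),

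$$\Delta_0(t)=2\gamma^2\sum_{j\in\mathcal J}h_j^s\,\nu_{j,(0)}\asymp\gamma^2\sum_{j\in\mathcal J}h_j^sR_j^{\omega-1}\asymp\gamma^2e_{n,m}. \tag{17}$$

Since $V_1$ and $V_2$ are disjoint, $\Delta_0(u,u)=0$ for all $u$. Applying (7) to the functions $h_j^{-2}\varphi_{1j}\otimes\varphi_{2j}$ gives

$$\|\Delta_k\|_2^2\lesssim\gamma^4\sum_{j\in\mathcal J}h_j^{2s+2}\,\nu_{j,(k)}^2,\qquad k\ge0. \tag{18}$$

• **Divergence.** Given all the times, the observations are centred Gaussian vectors with covariance matrices $\Sigma_\pm\succeq\mathrm{Id}$. Put $\Delta=\Sigma_+-\Sigma_-$. The sum of the two conditional Kullback–Leibler divergences is

$$\tfrac12\operatorname{tr}(\Delta\Sigma_-^{-1}\Delta\Sigma_+^{-1})\le\tfrac12\|\Delta\|_F^2.$$

The diagonal of $\Delta$ vanishes. Every other entry is some $\Delta_k$ evaluated at two independent uniform times. At most $mN^2$ of these entries have lag zero, and at most $2nN^2$ have any given lag $k\ge1$. Averaging over the times, and using (18) and Lemma 2(ii), we get

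$$\mathrm{KL}\lesssim m\|\Delta_0\|_2^2+n\sum_{k\ge1}\|\Delta_k\|_2^2\lesssim\gamma^4\sum_{j\in\mathcal J}h_j^{2s+2}\big(mR_j^{2\omega-2}+nR_j^{-2}\big).$$

Now $nh_j^{2s+2}\le R_j^2/J_*$ and $4^{J\tau}\le\Lambda\le n/m$. Therefore

$$\mathrm{KL}\lesssim\gamma^4\Big(\frac mn\,J_*^{\omega-1}\sum_{j=0}^J4^{j\tau}+1\Big)\lesssim\gamma^4.$$

Choose $\gamma$, independently of $n$, $m$ and $\mathcal R$, so that $\mathrm{KL}\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Under one of the two models, any estimator then errs by at least $\Delta_0(t)/2$ with probability at least $1/4$. With (17), this proves the lower bound. □

The threshold has an elementary form when $b$ is allowed to approach $1$.

**Corollary** *In the setting of Theorem 4, the minimax rate with one visit per subject is $n^{-s/(2s+2)}$ for every $b\in(a,1)$ if and only if*

$$a\ge\tan^2\frac{\pi s}{4(s+1)}.$$

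*For $s=2$, the rate is $n^{-1/3}$ and the condition is $a\ge1/3$.*

**Proof.** Put $\kappa=(b-a)/(1-ab)$. The automorphism $z\mapsto(a-z)/(1-az)$ of the disc sends $0$ to $a$ and $[a,b]$ onto $[-\kappa,0]$. Pulling back by $y\mapsto y^2$, we see that $\omega$ is the harmonic measure of $[-i\sqrt\kappa,i\sqrt\kappa]$ in the disc, seen from $\sqrt a$. On the right half-plane, let

$$I(y)=\int_0^y\frac{dv}{\sqrt{(\kappa+v^2)(1+\kappa v^2)}}.$$

Its real part vanishes on $[-i\sqrt\kappa,i\sqrt\kappa]$. Since $I(y)+I(1/y)=2I(1)$, its real part equals $I(1)$ on the unit semicircle. Its imaginary part is constant on each segment $\pm i(\sqrt\kappa,1)$, so $\operatorname{Re}I$ extends harmonically across these segments by even reflection. Hence

$$1-\omega=I(\sqrt a)/I(1). \tag{19}$$

By the maximum principle, $\omega$ is strictly increasing in $b$. As $b\uparrow1$, we have $\kappa\to1$, and (19) gives $\omega\uparrow1-(4/\pi)\arctan\sqrt a$. So $\tau<1$ for every $b$ exactly when this limit is at most $1/(s+1)$. Theorem 4 with $m=0$ concludes the proof. □

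**Remark.** Let $\tau>1$. The minimax rate stays at $n^{-(1-\omega)/2}$ as long as $m\le n^{1-\omega}$. For $m\asymp n^c$ with $1-\omega<c<1$, it is polynomially smaller than that value. It is also polynomially smaller than the rate $m^{-s/(2s+2)}$ for $m$ subjects with repeated visits, because $(\tau-1)/\tau<s/(s+1)$. For example, take $s=2$, $\omega=1/2$ and $m\asymp n^{3/4}$. Each kind of data alone gives $n^{-1/4}$, and together they give $n^{-7/24}$.

By (19), $1-\omega\to0$ as $a\downarrow0$. Without the gap at zero in (H4), no uniform polynomial rate is therefore possible with one visit. The estimators in Theorems 3 and 4 use $a$, $b$ and $s$, and we do not address adaptation to these quantities.

## References

Alexandrovich, G., Holzmann, H., & Leister, A. (2016). Nonparametric identification and maximum likelihood estimation for hidden Markov models. *Biometrika, 103*, 423–434.

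Bathia, N., Yao, Q., & Ziegelmann, F. (2010). Identifying the finite dimensionality of curve time series. *Annals of Statistics, 38*, 3352–3386.

Berg, S., & Song, H. (2023). Efficient shape-constrained inference for the autocovariance sequence from a reversible Markov chain. *Annals of Statistics, 51*, 2440–2470.

Cai, L., Li, W., & Hu, Q. (2026). Inference theory for functional covariance structure across sampling regimes. arXiv:2611.41049.

Chen, L. H. Y., & Shao, Q.-M. (2004). Normal approximation under local dependence. *Annals of Probability, 32*, 1985–2028.

Dalle, G., & De Castro, Y. (2022). Minimax estimation of partially-observed vector autoregressions. arXiv:2106.09327.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics, 22*, 238–270.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research, 56*, 607–617.

Hall, P., & Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press, New York.

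Kolmogorov, A. N., & Rozanov, Y. A. (1960). On strong mixing conditions for stationary Gaussian processes. *Theory of Probability and Its Applications, 5*, 204–208.

Li, Y., & Hsing, T. (2010). Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data. *Annals of Statistics, 38*, 3321–3351.

Polyanskiy, Y., Suresh, A. T., & Wu, Y. (2017). Sample complexity of population recovery. *Proceedings of the Conference on Learning Theory, PMLR 65*.

Rubín, T., & Panaretos, V. M. (2020). Sparsely observed functional time series: Estimation and prediction. *Electronic Journal of Statistics, 14*, 1137–1210.

Soro, B., Hili, O., & Diagana, Y. (2018). Asymptotic properties for weighted averages of longitudinal dependent data. *International Journal of Statistics and Probability, 7*(6). doi:10.5539/ijsp.v7n6p100.

Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT Numerical Mathematics, 60*, 901–915.

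Yao, F. (2007). Asymptotic distributions of nonparametric regression estimators for longitudinal or functional data. *Journal of Multivariate Analysis, 98*, 40–56.

Zhang, X., & Wang, J.-L. (2016). From sparse to dense functional data and beyond. *Annals of Statistics, 44*, 2281–2321.
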